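# The Label Complexity of Group Robust Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group robust alignment seeks one policy that maximizes the smallest KL-regularized reward gain among $K$ groups. Reward-free methods avoid fitting a reward model for each group. We ask whether they can also avoid paying for the labels that those $K$ models would need.

We assume bounded Bradley–Terry rewards, finite policy and reward classes of log-size at most $d$, bounded density ratios to the reference policy, a small accuracy $\varepsilon$, and a KL coefficient $\beta\in[\varepsilon,1]$. When the learner chooses which group to sample and each comparison receives one label, the minimax number of labels is

$$\widetilde\Theta\Big(\frac{d}{\beta\varepsilon}+\frac{K}{\varepsilon^2}+\frac{Kd}{\varepsilon}\Big).$$

When a comparison can be shown to several independent annotators, the product term disappears and the other two remain tight. A reward-free algorithm attains this rate by asking annotators until one dissents, which takes a constant number on average. No fixed cap on the number of annotators attains it.

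Solving every trade-off between average and worst-group performance at once multiplies the first term by $\min\{K,\varepsilon^{-1/2}\}$, again tightly. For $d$-dimensional linear rewards and a known, finitely supported prompt distribution shared by all groups, repeated labels give the additive rate without any density-ratio assumption.

## 1 Introduction

Large language models are aligned using preferences from many groups of people, and these groups often disagree. There are two main proposals for protecting the worst-served group. Chakraborty et al. [1] fit one reward model per group and maximize the smallest reward. Ramesh et al. [2] introduce Group Robust Preference Optimization (GRPO), which dispenses with reward models and adaptively reweights a direct preference loss.

The second proposal suggests a large statistical saving. Its output is a single policy, so one might hope to pay once for learning that policy, plus a small amount per group for checking who is worst off. For models of complexity $d$, the cost would grow as $d+K$ instead of $Kd$.

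The analysis in [2] does not decide whether this is possible. Its convergence guarantee concerns the worst-group *preference loss*. The connection to worst-group *reward* uses a closed-form optimal policy, which is available when the prompt names the group and the policy is unrestricted. That formula no longer applies when groups compete for the same responses or for limited capacity.

We show that the answer depends on how labels are collected. Single labels reveal average win probabilities, whereas reward is an average of their logits. A group with mild opinions and a group with strong, prompt-dependent opinions can therefore look identical until their reward functions have been learned. This forces a cost proportional to $Kd$. Repeating comparisons a constant number of times on average removes it.

**Related work.** GRPO combines direct preference methods [3, 4] with group distributionally robust optimization [5]. For ordinary expected losses, multi-distribution learning achieves sample complexity additive in $d$ and $K$ [6, 7, 8, 9]. Our algorithm uses the on-demand two-player scheme of Haghtalab, Jordan and Zhao [7]. Their results do not apply directly here, because a label does not give an unbiased estimate of reward. Fast rates due to KL regularization are known for a single group [10].

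The closest lower bound is that of Hanashiro, Shetty and Jaillet [11]. They prove an $\Omega(K\sqrt d/\varepsilon)$ bound for classification under Massart noise. Like them, we hide one exceptional group among many.

Several works show that average utility cannot be identified from anonymous comparisons of a heterogeneous population, or quantify the resulting distortion [12, 13, 14, 15]. Shirali et al. [13] give a consistent direct loss for average reward when every user type labels every example. Aiyer and Shao [16] study how many repeated comparisons are needed to rank models by population-average utility. In our setting group identities are observed and every reward is identifiable. The question is what the max-min policy costs.

Several of our tools are established:

- The harmonic score is a two-sided form of inverse binomial sampling [17, 18].
- The one-label score is a one-step correction, as in orthogonal learning [19].
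- The lower bounds use moment matching [20] and soft covering [21].
- The linear algorithm uses optimal design [22, 23] and per-prompt exponential weights [24].
- The trade-off algorithm uses sandwich approximation of convex functions [25].

**Main Contributions.** (i) For bounded rewards and finite classes with bounded density ratios, we determine the label complexity of max-min alignment up to logarithms, with and without repeated labels. (ii) We show that the product term persists under every fixed cap on repetition, even for a learner that chooses its prompts. (iii) We give a reward-free variant of GRPO that attains the additive rate. (iv) We determine the cost of exploring the trade-off parameter whose tuning is left open in [2]. (v) For linear rewards and known shared prompts, we give an explicit update that needs no bound on density ratios.

## 2 Background

Let $\mathcal X$ be a set of prompts, $\mathcal Y$ a finite set of responses, and $\pi_{\rm ref}$ a reference policy with full support. Group $g\in\{1,\dots,K\}$, where $K\ge2$, has a prompt distribution $P_g$ and a reward $r_g$. The prompt may or may not contain the group index. Write

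$$\Delta_g(x,y,y')=r_g(x,y)-r_g(x,y'),$$

and assume throughout that $|\Delta_g|\le B$. In the Bradley–Terry model, an annotator from group $g$ returns the label $o=1$, preferring $y$ to $y'$, with probability $\sigma(\Delta_g(x,y,y'))$. Otherwise the label is $o=0$. Here $\sigma$ is the sigmoid.

Comparisons identify rewards only up to a function of the prompt. We therefore measure each group's gain over the reference:

$$J_g(\pi)=\mathbb E_{x\sim P_g}\Big[\mathbb E_{y\sim\pi,\;y'\sim\pi_{\rm ref}}\,\Delta_g(x,y,y')-\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big)\Big].\tag{1}$$

**Group robust objective.** For $\chi\in[0,1]$, let

$$J^\chi(\pi)=\frac{1-\chi}{K}\sum_{g=1}^KJ_g(\pi)+\chi\min_gJ_g(\pi).\tag{2}$$

The case $\chi=1$ is the robust KL-regularized objective of [2], with rewards centered under $\pi_{\rm ref}$. The parameter $\chi$ is their trade-off parameter, applied to rewards.

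## 3 The Label Complexity of Group Robustness

**Collecting labels.** In each round the learner chooses a group $g$, receives a fresh prompt $x\sim P_g$, and chooses two responses. It then requests independent labels for this comparison, one at a time. It must request at least one label and at most $m$. We call $m\in\{1,2,\dots,\infty\}$ the *cap*. The learner may output any policy, and its cost is the total number of labels.

**Assumption 1.** The learner knows finite classes $\Pi$ and $\mathcal R$ with $\log|\Pi|\le d$ and $\log|\mathcal R|\le d$. Each $r_g$ belongs to $\mathcal R$. All reward differences in $\mathcal R$ are bounded by $B$, and $\pi/\pi_{\rm ref}\le C$ for every $\pi\in\Pi$.

Let $N_m$ be the least budget with the following property. For all classes satisfying Assumption 1, there is a learner with cap $m$ that, on every instance, has expected cost at most $N_m$ and returns $\hat\pi$ with

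$$J^1(\hat\pi)\ge\max_{\pi\in\Pi}J^1(\pi)-\varepsilon$$

with probability at least $0.9$. Define $N_m^{\rm path}$ in the same way, except that the learner must return policies $(\hat\pi_\chi)_{\chi\in[0,1]}$ that are simultaneously $\varepsilon$-optimal for every $J^\chi$.

**Theorem 1.** *Fix $B\ge1$ and $C\ge2$. For $K,d\ge2$, all sufficiently small $\varepsilon$, and $\varepsilon\le\beta\le1$,*

$$N_\infty=\widetilde\Theta\Big(\frac d{\beta\varepsilon}+\frac K{\varepsilon^2}\Big),\qquad N_1=\widetilde\Theta\Big(N_\infty+\frac{Kd}{\varepsilon}\Big),$$

$$N^{\rm path}_\infty=\widetilde\Theta\Big(\min\Big\{K,\frac1{\sqrt\varepsilon}\Big\}\frac d{\beta\varepsilon}+\frac K{\varepsilon^2}\Big),\qquad N^{\rm path}_1=\widetilde\Theta\Big(N^{\rm path}_\infty+\frac{Kd}{\varepsilon}\Big).$$

*The notation hides constants depending on $B,C$ and powers of $\log(K/\varepsilon)$. The upper bounds for $m=\infty$ need only a cap of $O(\log(1/\varepsilon))$ and use $O(1)$ labels per comparison on average. They do not use $\mathcal R$ and hold for arbitrary bounded rewards.*

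The term $d/(\beta\varepsilon)$ pays for training one policy, and $K/\varepsilon^2$ pays for auditing the groups. The term $Kd/\varepsilon$ is the cost of learning every group's reward to mean squared error $\varepsilon$.

For comparison, aligning a separate policy to each group costs about $Kd/(\beta\varepsilon)$. In the terms involving $d$, repeated labels save a factor $K$ over this. Single labels save only a factor of order $\min\{K,1/\beta\}$.

We prove the upper bounds in Appendix A and the lower bounds in Appendix B.

### 3.1 Further Discussion and Insights

The product term survives several changes that favor the learner. Call a learner *active* if it may choose its prompts, provided no group labels the same prompt more than $m$ times.

**Theorem 2.** *There are absolute constants $c,C_0>0$ for which the following lower bounds hold. Each concerns the worst-case expected cost of finding an $\varepsilon$-optimal policy for $J^1$ with probability $0.9$. They hold for all $K\ge2$ and $\beta\in(0,1]$, with two responses, a uniform reference, $B=1$ and known prompt distributions.*

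*(a) Let $m$ be finite, $\varepsilon\le c^m$ and $d\ge C_0\log(1/\varepsilon)$. There are classes with $|\Pi|=2$ and $\log|\mathcal R|\le d$, and a shared prompt distribution, for which cap $m$ requires $c^mKd/\varepsilon$ labels. This also holds for active learners.*

*(b) Let $m=1$, $\varepsilon\le c$ and $d\ge C_0\log(1/\varepsilon)$. Then $cKd/\varepsilon$ labels can be required even when the prompt names the group, one function from a class of size at most $Ke^d$ gives all the rewards, and a policy class of at most that size contains a policy optimal for every group. This also holds for active learners.*

*(c) Let $m=1$. For every integer $s\ge1$ there is a constant $d_s$ such that, if $\varepsilon\le c^s$ and $d\ge d_s\log K$, then $c^sKd^{s/(s+1)}/\varepsilon$ labels can be required for $d$-dimensional linear rewards. Here the prompt distribution is shared and the benchmark is the best of all policies.*

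**Limits of reward-free losses.** In part (a), the policy class has two elements while $d$ is arbitrarily large. So for $\varepsilon\le c^m$, no method with cap $m$ has a label bound depending only on $K,|\Pi|,\beta$ and $\varepsilon$. This covers GR-DPO, GR-IPO and every other choice of loss, when they are used to maximize worst-group reward.

**How much repetition is needed?** Every fixed cap gives the same rate as $m=1$. A cap of order $\log(1/\varepsilon)$ is necessary and sufficient to remove the dependence on the reward class.

## 4 Algorithm

A *scored comparison* from group $g$ is a tuple $z=(x,y,y',S)$. Here $x\sim P_g$, the responses are independent draws from $\pi_{\rm ref}(\cdot|x)$, and $S$ is an estimate of $\Delta_g(x,y,y')$ computed from labels. The *bias* of a score is

$$\max_g\ \mathbb E\,\big|\mathbb E[S\mid x,y,y']-\Delta_g(x,y,y')\big|.$$

**The dissent score.** Request labels until one differs from the first, or until $m$ have been collected. Set

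$$S=\sum_{j=1}^m\frac{\mathbf 1\{o_1=\dots=o_j=1\}-\mathbf 1\{o_1=\dots=o_j=0\}}{j}.\tag{3}$$

A run of $j$ agreeing annotators thus scores $\pm(1+\frac12+\dots+\frac1j)$.

**The one-label score.** First fit a pilot reward in $\mathcal R$ for each group, using separate data. Let $\hat\Delta$ be its predicted reward difference and let $\hat p=\sigma(\hat\Delta)$. Set

$$S=\hat\Delta+\frac{o-\hat p}{\hat p(1-\hat p)}.\tag{4}$$

**The loss.** With $f=\pi(y|x)/\pi_{\rm ref}(y|x)$, define

$$\ell(\pi;z)=\beta(f\log f-f+1)-(f-1)S.\tag{5}$$

If $S$ is unbiased, the expectation of (5) under group $g$ is exactly $-J_g(\pi)$, for every policy. Minimizing the worst-group loss is then the same as maximizing the worst-group gain.

**Algorithm 1: On-demand GRPO.**

*Input:* a class $\Pi$, a trade-off $\chi$, a score, step sizes $\eta$ and $\eta_\alpha$, and $T$ rounds divided into $n$ equal blocks.

1. Initialize $q$ uniformly on $\Pi$ and $\alpha$ uniformly on the groups.
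2. For each block, perform the following two steps.
   - *Train.* In each round $t$, set $\pi_t=\sum_\pi q(\pi)\pi$. Draw group $g$ with probability $(1-\chi)/K+\chi\alpha_g$, and obtain a scored comparison $z_t$ from it. Update $q(\pi)\propto q(\pi)e^{-\eta\ell(\pi;z_t)}$.
   - *Audit.* For each group $g$, obtain one fresh scored comparison $z$. Let $\lambda_g$ be the average of $\ell(\pi_t;z)$ over the block. Update $\alpha_g\propto\alpha_ge^{\eta_\alpha\lambda_g}$.
3. Return $\bar\pi=\frac1T\sum_t\pi_t$.

The number of audits can be much smaller than the number of training rounds. This keeps $K$ from multiplying $d$.

**Theorem 3.** *Let $\Pi$ be finite with density ratios at most $C$, and let $\beta\in(0,1]$. Suppose the score satisfies $|S|\le\bar s$ and has bias at most $b$. Set*

$$M=C(1+\log C+\bar s),\qquad \eta=\frac{\beta}{2M^2},\qquad \eta_\alpha=\frac1M\sqrt{\frac{\log K}{n}}.$$

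*Algorithm 1 uses $T+Kn$ scored comparisons. With probability at least $1-2\delta$,*

$$\max_{\pi\in\Pi}J^\chi(\pi)-J^\chi(\bar\pi)\le\frac{2M^2\log|\Pi|}{\beta T}+14M\sqrt{\frac{\log(K/\delta)}n}+2Cb.$$

The proof uses only the antisymmetry of $\Delta_g$. It therefore also covers the win-rate objective behind IPO [4], in which $\Delta_g$ is replaced by the preference probability minus $\frac12$. For that objective, $S=o-\frac12$ is unbiased, and single labels already give the additive rate.

### 4.1 Linear Rewards without Bounded Density Ratios

Suppose that $\mathcal X$ is finite, all groups share a known prompt distribution $P$ with full support, and

$$r_g(x,y)=\langle\theta_g,\phi(x,y)\rangle$$

for known features $\phi\in\mathbb R^d$. Center the features so that $\mathbb E_{y\sim\pi_{\rm ref}}\phi(x,y)=0$ for each $x$, and restrict to their span. Let $\pi_{\rm ex}$ maximize the concave function

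$$\pi\mapsto\log\det\mathbb E_{x\sim P,\,y\sim\pi}[\phi\phi^\top],$$

and let $\Sigma$ be the resulting matrix.

We modify Algorithm 1 with $\chi=1$. In training round $t$, draw $y_t\sim\pi_{\rm ex}$ and $y_t'\sim\pi_{\rm ref}$, and compute the dissent score $S_t$. Define

$$\hat r_t(x,y)=\phi(x,y)^\top\Sigma^{-1}\phi(x_t,y_t)\,S_t,$$

and let $\tilde r_t$ be $\hat r_t$ clipped to $[-\beta t,\beta t]$. The policies are

$$\pi_t(y|x)\propto\pi_{\rm ref}(y|x)\exp\Big(\frac1{\beta t}\sum_{j<t}\tilde r_j(x,y)\Big).\tag{6}$$

To audit group $g$, draw $y$ from the block's average policy and $y'$ from $\pi_{\rm ref}$, and set $\lambda_g=-S$. Use $M=1+\log m$ in $\eta_\alpha$.

**Theorem 4.** *In this setting, let $\beta,\varepsilon\in(0,1]$. With suitable $T,n,m$, the algorithm returns, with probability at least $0.9$, a policy that is $\varepsilon$-optimal for $J^1$ among all policies. Its expected cost is*

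$$\widetilde O\Big(\frac d{\beta\varepsilon}+\frac K{\varepsilon^2}\Big).$$

*The hidden factors are a constant depending only on $B$ and powers of $\log(Kd/(\beta\varepsilon))$.*

There is no dependence on the number of responses, on density ratios, or on the conditioning of the features. For fixed $B,\beta,\varepsilon$, the cost is $\widetilde O(d+K)$, although the rewards have $Kd$ unknown parameters. Theorem 2(c) shows that single labels cannot achieve this in the same model.

## 5 Conclusions

Under Assumption 1, a max-min policy can be learned for the price of training one policy and auditing each group, provided comparisons can be repeated adaptively. With any fixed number of annotators per comparison, the worst-case price also includes a reward model for every group. Exploring all values of the trade-off parameter costs as much as training $\min\{K,\varepsilon^{-1/2}\}$ policies, up to logarithms.

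**Limitations.** The rates are worst-case over classes, and we do not optimize their dependence on $B$ or $C$. The dependence on $B$ is exponential. Repeated labels must be independent given the group and the comparison. Algorithm 1 maintains weights over $\Pi$, and both algorithms return mixtures. For linear rewards with single labels, we prove Theorem 2(c) but do not determine the exact rate.

# Appendix

Appendix A proves Theorems 3 and 4 and the upper bounds of Theorem 1. Appendix B proves Theorem 2 and the lower bounds of Theorem 1.

## A Proofs of the Upper Bounds

### A.1 Analysis of the Scores

**Lemma 5.** *The score (3) satisfies $|S|\le1+\log m$. For every comparison, it uses at most $2+e^B$ labels in expectation, and $|\mathbb ES-\Delta_g|\le e^B\sigma(B)^m$.*

*Proof.* The first bound is the usual bound on harmonic numbers. Let $p=\sigma(\Delta_g)$. For $j\ge1$, label $j+1$ is requested with probability at most $p^j+(1-p)^j$. The expected number of labels is therefore at most

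$$1+\frac p{1-p}+\frac{1-p}p\le2+e^B.$$

Next,

$$\mathbb ES=\sum_{j=1}^m\frac{p^j-(1-p)^j}j,\qquad \sum_{j=1}^\infty\frac{p^j-(1-p)^j}j=\log\frac p{1-p}=\Delta_g.$$

The omitted tail has absolute value at most $\sum_{j>m}\sigma(B)^j=e^B\sigma(B)^m$. ∎

**Lemma 6.** *Under Assumption 1, fit each pilot by least squares to $n_0$ singly labeled comparisons, with responses drawn from $\pi_{\rm ref}$. The score (4) satisfies $|S|\le B+1+e^B$. With probability at least $1-\delta$ over the pilots, its bias is $O\big(e^{2B}(d+\log(K/\delta))/n_0\big)$.*

*Proof.* The bound on $S$ follows from $\hat p\in[\sigma(-B),\sigma(B)]$.

Let $p_r$ be the preference probability predicted by $r\in\mathcal R$, and let $p$ be the true one. The excess loss $(p_r-o)^2-(p-o)^2$ is bounded by $1$. Its mean is $\mathbb E(p_r-p)^2$, and its variance is at most four times its mean. Bernstein's inequality and a union bound over rewards and groups give

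$$\mathbb E(\hat p-p)^2=O\Big(\frac{d+\log(K/\delta)}{n_0}\Big)$$

for all groups, with probability at least $1-\delta$.

The conditional mean of (4) is the first-order Taylor expansion of $\operatorname{logit}(p)$ at $\hat p$. The second derivative of the logit is bounded by $(1+e^B)^2$ on $[\sigma(-B),\sigma(B)]$. The conditional bias is thus at most $\frac12(1+e^B)^2(\hat p-p)^2$. ∎

### A.2 Analysis of the Group Weights

Let $\alpha^{(i)}$ be the weights used in block $i$, and let $\lambda^{(i)}$ be that block's audit vector. Let $\bar\lambda^{(i)}$ be its conditional mean given everything before the audit. Define

$$D_n=\max_g\frac1n\sum_{i=1}^n\big(\bar\lambda_g^{(i)}-\langle\alpha^{(i)},\bar\lambda^{(i)}\rangle\big).$$

**Lemma 7.** *If $|\lambda^{(i)}_g|\le M$, then $D_n\le8M\sqrt{\log(K/\delta)/n}$ with probability at least $1-\delta$. Also, $\mathbb ED_n\le8M\sqrt{(1+\log K)/n}$.*

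*Proof.* Exponential weights with gains in $[-M,M]$ has regret at most

$$\frac{\log K}{\eta_\alpha}+\frac{n\eta_\alpha M^2}2\le2M\sqrt{n\log K}$$

against every coordinate [26, Theorem 2.2]. For each $g$, replacing $\lambda^{(i)}$ by $\bar\lambda^{(i)}$ changes the regret by a martingale with increments bounded by $4M$. By Azuma's inequality and a union bound, all these changes are at most $4M\sqrt{2n\log(K/\delta)}$ with probability at least $1-\delta$. This proves the first claim. Integrating the tail gives the second. ∎

### A.3 Proof of Theorem 3

Let $\mathcal L_g(\pi)$ be the expectation of (5) under group $g$. The first term of (5) has expectation $\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi_{\rm ref})$. By antisymmetry, $\Delta_g$ has mean zero when both responses come from $\pi_{\rm ref}$. Hence, whenever $0\le f\le C$,

$$|\mathcal L_g(\pi)+J_g(\pi)|\le Cb,\qquad|\ell(\pi;z)|\le M.\tag{7}$$

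As a function of $f$, the loss has derivatives $\ell'=\beta\log f-S$ and $\ell''=\beta/f$. On $(0,C]$,

$$f(\ell')^2\le2f\log^2f+2C\bar s^2\le2M^2.$$

Thus $\ell''\ge\eta(\ell')^2$, so $e^{-\eta\ell}$ is concave on $[0,C]$. If $q_t$ denotes the weights in round $t$, then

$$e^{-\eta\ell(\pi_t;z_t)}\ge\sum_\pi q_t(\pi)e^{-\eta\ell(\pi;z_t)}.$$

Let $\pi^*$ maximize $J^\chi$ over $\Pi$. Multiplying these inequalities over $t$ gives

$$\sum_t\big(\ell(\pi_t;z_t)-\ell(\pi^*;z_t)\big)\le\frac{\log|\Pi|}\eta.$$

Let $\bar\alpha_t$ be the distribution of the group sampled in round $t$. By Azuma's inequality, with probability at least $1-\delta$,

$$\frac1T\sum_t\langle\bar\alpha_t,\mathcal L(\pi_t)-\mathcal L(\pi^*)\rangle\le\frac{\log|\Pi|}{\eta T}+4M\sqrt{\frac{2\log(1/\delta)}T}.\tag{8}$$

Write $\mathcal L^\chi=\frac{1-\chi}K\sum_g\mathcal L_g+\chi\max_g\mathcal L_g$. Each $\mathcal L_g$ is convex, so the definition of $D_n$ gives

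$$\mathcal L^\chi(\bar\pi)\le\frac1T\sum_t\langle\bar\alpha_t,\mathcal L(\pi_t)\rangle+\chi D_n.$$

Also, $\langle\bar\alpha_t,\mathcal L(\pi^*)\rangle\le\mathcal L^\chi(\pi^*)$. Combining these facts with (7), (8), Lemma 7 and $T\ge n$ proves the theorem. ∎

### A.4 Upper Bounds of Theorem 1

**One value of $\chi$.** Lemma 5 gives $Cb\le\varepsilon/8$ with $m=O(\log(1/\varepsilon))$. Lemma 6 gives the same bound with cap one, at an additional cost of $\widetilde O(Kd/\varepsilon)$ labels. In both cases, Theorem 3 gives error at most $\varepsilon$ with

$$n=\widetilde O(\varepsilon^{-2}),\qquad T=\widetilde O\Big(\frac d{\beta\varepsilon}+n\Big).$$

This proves the bounds on $N_\infty$ and $N_1$.

**Sharing data between values of $\chi$.** Give each group three independent streams of scored comparisons, for training, auditing and evaluation. An item is bought only when it is first read. Every run of Algorithm 1 reads the training and audit streams from their beginnings. Each run separately has the law analyzed in Theorem 3.

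Let $\mathcal G\subset[0,1]$ be the dyadic grid with spacing in $(\varepsilon/(4M),\varepsilon/(2M)]$. For $a\in\mathcal G$, let $\pi_a$ be the output that the run with $\chi=a$ would produce. Estimate each $J_g(\pi_a)$ by averaging $-\ell(\pi_a;z)$ over the first $n$ evaluation items of group $g$. Substituting these estimates in (2) gives an affine function $U_a(\chi)$ with slope in $[-2M,0]$.

Let $\mathrm{OPT}(\chi)=\max_{\pi\in\Pi}J^\chi(\pi)$, which is convex in $\chi$. Increase $n$ by a logarithmic factor. Theorem 3, Hoeffding's inequality and a union bound show that, with probability at least $0.9$,

$$J^a(\pi_a)\ge\mathrm{OPT}(a)-\varepsilon,\qquad|U_a(\chi)-J^\chi(\pi_a)|\le\varepsilon\tag{9}$$

for all $a\in\mathcal G$ and $\chi\in[0,1]$.

**Choosing the runs.** Execute the runs at $0$ and $1$. Starting from $[0,1]$, process intervals one dyadic level at a time. At the start of a level, let $U$ be the maximum of the lines found so far. Split a current interval $[a,a']$ of length $h$, and execute the run at its midpoint, if

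$$h\,\big(U'(a'-)-U'(a+)\big)>\varepsilon.$$

The function $U$ is convex, and its slope varies by at most $2M$ in total. So at most $\min\{1/h,2Mh/\varepsilon\}$ intervals are split at this level, and none is split once $h\le\varepsilon/(2M)$. Summing over levels gives $O(\sqrt{M/\varepsilon})$ runs.

On an interval that is not split, the chord of $U$ exceeds $U$ by at most $\varepsilon$. At its endpoints, (9) gives $\mathrm{OPT}\le U+2\varepsilon$. Convexity of $\mathrm{OPT}$ then gives $\mathrm{OPT}\le U+3\varepsilon$ on the whole interval. Later runs only increase $U$.

For each $\chi$, return the policy whose line attains the final value $U(\chi)$. By (9), it is $4\varepsilon$-optimal.

Each run reads $T$ training items, and no training stream is read beyond position $T$. The total number of scored comparisons is therefore at most

$$2Kn+\min\{K,O(\sqrt{M/\varepsilon})\}\,T.$$

Pilots, when needed, are fitted once. Rescaling $\varepsilon$ proves both path bounds. ∎

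### A.5 Proof of Theorem 4

Put $\Lambda(x)=\max_y\phi(x,y)^\top\Sigma^{-1}\phi(x,y)$. The first-order optimality condition for $\pi_{\rm ex}$ says that $\mathbb E_{x,\,y\sim\pi}[\phi^\top\Sigma^{-1}\phi]\le d$ for every policy $\pi$. Hence $\mathbb E_x\Lambda(x)\le d$.

Let $\bar s=1+\log m$ and $b=e^B\sigma(B)^m$. Write $\alpha_t$ for the group weights in round $t$, and $\mathbb E_t$ for expectation given the past. Because the features are centered, the mean score given $g,x_t,y_t$ is within $b$ of $r_g(x_t,y_t)$. For every fixed $(x,y)$, the definition of $\Sigma$ and the Cauchy–Schwarz inequality give

$$\mathbb E_t\hat r_t(x,y)^2\le\bar s^2\Lambda(x),\qquad\Big|\mathbb E_t\hat r_t(x,y)-\sum_g\alpha_{t,g}r_g(x,y)\Big|\le b\sqrt{\Lambda(x)}.\tag{10}$$

Since $|\tilde r_t-\hat r_t|\le\hat r_t^2/(\beta t)$, clipping adds at most $\bar s^2\Lambda(x)/(\beta t)$ to the second bound.

Fix $x$ and abbreviate $\mathrm{KL}(\pi)=\mathrm{KL}(\pi(\cdot|x)\|\pi_{\rm ref}(\cdot|x))$. Define

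$$R_t=\sum_{j\le t}\tilde r_j(x,\cdot),\qquad\Phi_t(R)=\max_\pi\{\langle\pi,R\rangle-\beta t\,\mathrm{KL}(\pi)\}.$$

The policy (6) attains $\Phi_t(R_{t-1})$. Therefore

$$\Phi_t(R_{t-1})\le\Phi_{t-1}(R_{t-1})-\beta\,\mathrm{KL}(\pi_t).$$

The Gibbs variational formula, with $e^u\le1+u+u^2$ for $|u|\le1$, gives

$$\Phi_t(R_t)-\Phi_t(R_{t-1})=\beta t\log\mathbb E_{\pi_t}e^{\tilde r_t/(\beta t)}\le\langle\pi_t,\tilde r_t\rangle+\frac{\langle\pi_t,\tilde r_t^2\rangle}{\beta t}.$$

Let $\pi^*$ maximize $J^1$ over all policies. Sum over $t$, and lower-bound $\Phi_T(R_T)$ by substituting $\pi^*$. This yields

$$\sum_t\Big(\langle\pi^*-\pi_t,\tilde r_t\rangle-\beta\,\mathrm{KL}(\pi^*)+\beta\,\mathrm{KL}(\pi_t)\Big)\le\sum_t\frac{\langle\pi_t,\tilde r_t^2\rangle}{\beta t}.$$

Take expectations over the run and over an independent $x\sim P$. By (10) and the clipping bound,

$$\frac1T\,\mathbb E\sum_t\langle\alpha_t,J(\pi^*)-J(\pi_t)\rangle\le\frac{3\bar s^2d(1+\log T)}{\beta T}+2b\sqrt d.$$

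The KL term in (1) is the same for all groups, so it cancels when groups are compared. Lemma 7 therefore gives

$$\mathbb E\Big[\frac1T\sum_t\langle\alpha_t,J(\pi_t)\rangle-\min_g\frac1T\sum_tJ_g(\pi_t)\Big]\le8\bar s\sqrt{\frac{1+\log K}n}+2b.$$

Each $J_g$ is concave, and $\langle\alpha_t,J(\pi^*)\rangle\ge J^1(\pi^*)$. So $\mathbb E[J^1(\pi^*)-J^1(\bar\pi)]$ is at most the sum of the last two right-hand sides. This sum is at most $\varepsilon/10$ for

$$m=O(\log(2d/\varepsilon)),\qquad n=\widetilde O(\varepsilon^{-2}),\qquad T=\widetilde O\Big(\frac d{\beta\varepsilon}+n\Big).$$

The suboptimality is nonnegative, so Markov's inequality gives the required probability. Lemma 5 bounds the expected cost by $(2+e^B)(T+Kn)$. ∎

## B Proofs of the Lower Bounds

### B.1 Two-Response Instances

All instances have responses $+$ and $-$ and a uniform reference. A reward is described by its difference $a(x)=r(x,+)-r(x,-)\in[-1,1]$. A policy is described by its *tilt* $\tau(x)=\pi(+|x)-\pi(-|x)$.

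The gain at one prompt is $\tau a/2-\beta\kappa(\tau)$, where $\kappa(\tau)\ge0$ is the KL divergence from the uniform distribution. Its maximum and maximizer are

$$V(a)=\beta\log\cosh\frac a{2\beta},\qquad\tau^*(a)=\tanh\frac a{2\beta}.$$

For $\beta\le1$ we have

$$V(1)\ge0.12,\qquad\tau^*(1/2)\ge0.24,\qquad V(a)\ge\tfrac1{12}\min\{a^2/\beta,|a|\}.\tag{11}$$

### B.2 Finding a Hidden Group

Let $\mathcal X_0$ be a finite set of *background* prompts. Write $\langle u,v\rangle$ for the uniform average of $uv$ over $\mathcal X_0$. Let $Q_0,Q_1$ be priors on functions $\mathcal X_0\to[-1,1]$, with associated nominal means $\mu_0,\mu_1$.

In *world $0$*, the groups draw their background rewards independently from $Q_0$. In *world $g$*, group $g$ draws its reward $a_g$ from $Q_1$ instead. An *entry* is a unit of background data from one group, specified in each construction below. If $\hat\tau$ is the learner's output on group $g$'s background prompts, put

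$$Z=\langle\hat\tau,a_g-\mu_1\rangle.$$

This measures how well the output exploits the prompt-dependent part of that group's reward.

Call the priors *$(n,\xi)$-hidden* if the following two conditions hold.

**(H1)** In every world, with probability at least $0.99$, every group's average background reward is within $\xi$ of its nominal mean.

**(H2)** For every learner and every group $g$, let $E$ be any event determined by the learner's run on which at most $n$ entries of group $g$ are read. Then

$$\mathbb P_g(E,\ |Z|\le\xi)\ge\mathbb P_0(E)-0.03.$$

**Lemma 8.** *Suppose that $\mu_1\ge1/2$, that $\Gamma=\mu_0-\mu_1\in[800\varepsilon,1/2]$, and that the priors are $(n,\Gamma/1000)$-hidden. There is a problem with $|\Pi|=2$ and a shared prompt distribution, of background mass $w=400\varepsilon/\Gamma$, on which every successful learner reads at least $Kn/200$ entries in expectation in world $0$.*

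*Proof.* Put mass $w$ uniformly on $\mathcal X_0$. Put mass $20\varepsilon$ on a *contested* prompt $x_c$, at which group $g$ has reward difference $(-1)^g$. Put the remaining mass on a prompt with reward difference zero.

The two policies in $\Pi$ have tilt $\tau^*(\mu_1)$ on $\mathcal X_0$, tilt $\pm\tau^*(1)$ at $x_c$, and tilt zero elsewhere. Write $\xi=\Gamma/1000$, so that $w\xi=0.4\varepsilon$.

Consider world $g$ on the event in (H1). Choose the policy whose tilt at $x_c$ has sign $(-1)^g$. By (11), group $g$ gains at least

$$wV(\mu_1)-w\xi/2+20\varepsilon V(1)\ge wV(\mu_1)+2.2\varepsilon.$$

At $x_c$, every group's gain is at least $-1$, because $\beta\kappa(\tau^*(1))\le\tau^*(1)/2$. Every other group therefore gains at least

$$wV(\mu_1)-w\xi/2+0.12\,w\Gamma-20\varepsilon\ge wV(\mu_1)+2.2\varepsilon.$$

So the benchmark is at least $wV(\mu_1)+2.2\varepsilon$.

Now suppose that a learner reads fewer than $Kn/200$ entries in expectation in world $0$. Average over $g\le2\lfloor K/2\rfloor$. In world $0$, the probability of reading more than $n$ entries of group $g$ averages at most $0.01$. The probability that $(-1)^g\hat\tau(x_c)\le0$ averages at least $1/2$. Hence some $g$ has $\mathbb P_0(E)\ge0.49$, where

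$$E=\{\text{at most }n\text{ entries of }g\text{ are read, and }(-1)^g\hat\tau(x_c)\le0\}.$$

In world $g$, with probability at least $0.45$, the events $E$, $\{|Z|\le\xi\}$ and the event in (H1) all occur. Group $g$ then has nonpositive gain outside $\mathcal X_0$, so

$$J_g(\hat\pi)\le w\big(V(\mu_1)+Z/2\big)\le wV(\mu_1)+0.2\varepsilon.$$

The learner is thus at least $2\varepsilon$ below the benchmark with probability at least $0.45$. It is not successful. ∎

### B.3 Constructing Hidden Priors

**Lemma 9.** *There is an absolute $c_1>0$ with the following property. For each $m\ge1$, there are finitely supported laws $\nu_0,\nu_1$ on $[1/2,1]$ under which $\sigma(a)$ has the same first $m$ moments, while*

$$\gamma_m:=\mathbb E_{\nu_0}a-\mathbb E_{\nu_1}a\ge c_1^m.$$

*Proof.* Let $p_0,\dots,p_{m+1}$ be equally spaced from $\sigma(1/2)$ to $\sigma(1)$. Their spacing $u$ is at least $0.1/(m+1)$. Give the point $\operatorname{logit}(p_i)$ weight $2^{-m}\binom{m+1}i$. The points with $i\equiv m+1\pmod2$ form $\nu_0$, and the others form $\nu_1$.

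For smooth $F$, the mean value theorem for finite differences gives

$$\mathbb E_{\nu_0}F(\sigma(a))-\mathbb E_{\nu_1}F(\sigma(a))=2^{-m}u^{m+1}F^{(m+1)}(p)$$

for some $p\in[p_0,p_{m+1}]$. This vanishes for polynomials of degree at most $m$. For $F=\operatorname{logit}$, we have $p>0.62$, so

$$F^{(m+1)}(p)\ge m!\,\big((1-p)^{-m-1}-p^{-m-1}\big)\ge m!.$$

The inequality $(m+1)!\ge((m+1)/e)^{m+1}$ completes the proof. ∎

Independent rewards at every prompt would hide the difference between these laws, but they would require a very large reward class. The next lemma imitates them with fewer than $e^d$ functions. It also shows that the imitation cannot be exploited by the output policy.

A *history* $h$ is a list of at most $n$ distinct prompts, with $m$ labels for each. Let $p_a(h)$ be the probability of its labels under the reward $a$. Let $p_\nu(h)$ be their probability when each prompt has an independent reward drawn from $\nu$.

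**Lemma 10.** *Let $\varepsilon$ be sufficiently small, $m\le\log(1/\varepsilon)$, $\rho,\xi\in[\varepsilon/2,1]$ and $d\ge C_0\log(1/\varepsilon)$. Let $\nu$ be a finitely supported law on $[-1,1]$ with mean $\mu$ and an atom of mass at least $1-\rho$. Set*

$$n=\Big\lfloor\frac d{4\cdot16^m\rho}\Big\rfloor,\qquad|\mathcal X_0|=\lceil e^{3d}\rceil,\qquad A=\lfloor e^d/4\rfloor.$$

*There are functions $a_1,\dots,a_A:\mathcal X_0\to\operatorname{supp}\nu$ with the following properties.*

*(i) $|\langle1,a_j\rangle-\mu|\le\xi$ for every $j$.*

*(ii) For every tilt $\tau$, the set $W(\tau)=\{j:|\langle\tau,a_j-\mu\rangle|>\xi\}$ has at most $5/\xi^2$ elements.*

*(iii) For every history $h$ and every set $W$ of at most $5/\xi^2$ indices,*

$$\frac1A\sum_{j\notin W}p_{a_j}(h)\ge0.99\,p_\nu(h).$$

*Proof.* Draw all values $a_j(x)$ independently from $\nu$. Hoeffding's inequality and a union bound show that, with probability at least $3/4$,

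$$|\langle1,a_j-\mu\rangle|\le1/A,\qquad|\langle a_i-\mu,a_j-\mu\rangle|\le1/A\quad(i\ne j).$$

Since $1/A\le\xi$, this gives (i). The Gram matrix of the functions $a_j-\mu$ has diagonal entries at most $4$, so its operator norm is at most $5$. Thus $\sum_j\langle\tau,a_j-\mu\rangle^2\le5$, which gives (ii).

For (iii), fix $h$ and $W$. At one prompt, the probability of a given string of $m$ labels lies in $[4^{-m},1]$. As a function of $a\sim\nu$, it has variance at most $\rho$, because of the large atom. The ratios

$$X_j=\frac{p_{a_j}(h)}{p_\nu(h)}$$

are therefore independent and nonnegative, with mean one and second moment at most $(1+16^m\rho)^n\le e^{d/4}$.

Independent nonnegative variables satisfy

$$\mathbb P\Big(\sum X_j\le\sum\mathbb EX_j-v\Big)\le\exp\Big(-\frac{v^2}{2\sum\mathbb EX_j^2}\Big).$$

This follows from Chernoff's method and $e^{-u}\le1-u+u^2/2$ for $u\ge0$. For large $C_0$ we have $|W|\le A/200$. Taking $v=A/200$ shows that (iii) fails for this pair $(h,W)$ with probability at most $\exp(-Ae^{-d/4}/80000)$.

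The logarithm of the number of pairs $(h,W)$ is $O(n(m+d)+d/\xi^2)$. This is at most $e^{d/2}$ when $C_0$ is large. A union bound gives (iii) with probability at least $3/4$, so all three properties can hold together. ∎

**Lemma 11.** *Apply Lemma 10 to two laws under which $\sigma(a)$ has the same first $m$ moments. Let $Q_0,Q_1$ be uniform on the two resulting lists. Let an entry be one background prompt with all $m$ of its labels. Then the priors are $(n,\xi)$-hidden, for both ordinary and active learners.*

*Proof.* Property (i) gives (H1). Moment matching implies that both laws give the same function $p_\nu(h)$.

For (H2), stop the learner before it reads entry $n+1$ of group $g$. Also stop it if that group is dealt the same background prompt twice by chance. The latter has probability at most $n^2/|\mathcal X_0|\le0.01$. An active learner that revisits a prompt reads no new entry.

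Condition on the learner's randomness, the prompt draws, and all data other than group $g$'s background labels. The stopped run is now a decision tree. Its leaves are histories, and $p_\nu$ is a probability distribution on them.

In world $0$, property (iii) with $W=\varnothing$ shows that every leaf has probability at least $0.99\,p_\nu(h)$. The leaf distribution is therefore within total variation $0.01$ of $p_\nu$.

In world $g$, consider a leaf $h$ at which the learner outputs $\hat\tau$. Apply (iii) with $W=W(\hat\tau)$. The probability of reaching $h$ and having $|Z|\le\xi$ is at least $0.99\,p_\nu(h)$.

Sum over the leaves in $E$ and remove the conditioning. The three losses of at most $0.01$ give (H2). ∎

### B.4 Proof of Theorem 2

**Part (a).** Take $\nu_0,\nu_1$ from Lemma 9 and set $\rho=800\varepsilon/\gamma_m$. If $c$ is small enough, $\varepsilon\le c^m$ implies $16^m\rho\le1/4$. Apply Lemma 11 to the laws

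$$(1-\rho)\,\delta_{1/2}+\rho\,\nu_i,\qquad i=0,1,$$

where $\delta_{1/2}$ is a point mass, with $\xi=0.8\varepsilon$. Their means are at least $1/2$ and differ by $\Gamma=800\varepsilon$.

Lemma 8 shows that $Kn/200$ entries are needed. Each entry costs at least one label, and

$$n\ge\frac{d\,\gamma_m}{6400\cdot16^m\varepsilon}.$$

This proves the stated bound. There are two lists of background rewards and two possible signs at $x_c$, so $|\mathcal R|\le4A\le e^d$.

**Part (b).** Give group $g$ the uniform distribution on $\{g\}\times\mathcal X_0$. Set $\rho=2000\varepsilon\le1/10$ and $\xi=\varepsilon$. Let

$$\nu_1=(1-\rho)\,\delta_{1/4}+\rho\,\delta_{-1},\qquad\mu_1=\tfrac14-\tfrac54\rho\ge\tfrac18.$$

Let $\nu_0$ be the point mass at the number $\mu_0$ defined by $\sigma(\mu_0)=\mathbb E_{\nu_1}\sigma(a)$. Then $\mu_0\in[0,1/4]$, and

$$\mu_0\ge\frac14-\rho\,\frac{\sigma(1/4)-\sigma(-1)}{\sigma'(1/4)}\ge\frac14-1.2\rho=\mu_1+\frac\rho{20}.$$

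Lemma 11 applies with $m=1$. Across all worlds there are at most $1+KA\le Ke^d$ joint reward functions. Let $\Pi$ consist of their pointwise optimal policies.

Put $\tau_1=\tau^*(\mu_1)\ge0.06$. In world $g$, the optimal policy gives every other group

$$V(\mu_0)\ge V(\mu_1)+\tau_1(\mu_0-\mu_1)/2\ge V(\mu_1)+3\varepsilon.$$

By Lemma 10(i), the reward $a_g$ equals $-1$ on at least a fraction $\rho-\xi$ of the prompts. The tilt $\tau_1\operatorname{sign}(a_g)$ therefore gives group $g$ at least

$$V(\mu_1)-\xi/2+\tau_1(\rho-\xi)\ge V(\mu_1)+3\varepsilon.$$

So the benchmark is at least $V(\mu_1)+3\varepsilon$.

If the expected cost in world $0$ is below $Kn/200$, some group $g$ has at most $n$ entries read with probability at least $0.99$. By (H2), in world $g$ we then have $J_g(\hat\pi)\le V(\mu_1)+\varepsilon/2$ with probability at least $0.96$. The learner fails. Since $n=\Omega(d/\varepsilon)$, the claim follows.

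**Part (c).** Let $|\mathcal X_0|=D=d-1$. Take laws from Lemma 9 that match $s$ moments. Under $Q_i$, draw all values $a(x)$ independently from $\nu_i$. An entry is one random background prompt with one label. Set

$$\Gamma=\gamma_s,\qquad\xi=\Gamma/1000,\qquad n=\lfloor D^{s/(s+1)}/10\rfloor.$$

Hoeffding's inequality gives (H1) when $d_s$ is large enough.

Among $n$ entries, some prompt appears more than $s$ times with probability at most $n^{s+1}/D^s\le0.01$. Otherwise, the entries have the same law under both priors. Thus $\mathbb P_g(E)\ge\mathbb P_0(E)-0.01$ for every event $E$ in (H2).

To control $Z$, make the learner output zero tilt if it tries to read entry $n+1$ of group $g$. For independent uniform prompts $x,x'$,

$$\mathbb E_gZ^2=\mathbb E_g\big[\hat\tau(x)\hat\tau(x')(a_g(x)-\mu_1)(a_g(x')-\mu_1)\big]\le\frac{n+1}D.$$

Indeed, unless $x'$ equals $x$ or one of the $n$ entry prompts, the last factor is centered and conditionally independent of the others. For large $d_s$, Chebyshev's inequality gives $\mathbb P_g(|Z|>\xi)\le0.01$. This proves (H2).

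Now apply Lemma 8. Each prompt costs at least one label and is a background prompt with probability $w=400\varepsilon/\gamma_s$. The expected cost is therefore at least $Kn/(200w)$, which gives the stated bound. The rewards are linear in the $d$ indicator features of the pairs $(x,+)$ with $x\in\mathcal X_0\cup\{x_c\}$. ∎

### B.5 Lower Bounds of Theorem 1

Since $N_1\ge N_\infty$, $N_1^{\rm path}\ge N_\infty^{\rm path}$ and $N_m^{\rm path}\ge N_m$, it suffices to prove each term separately.

**The term $K/\varepsilon^2$.** Let $\mathcal X_0$ be a single prompt. Its reward is $1/2+\Gamma$ under $Q_0$ and $1/2$ under $Q_1$, where $\Gamma=800\varepsilon$. An entry is one label at this prompt, and repetition is unrestricted.

Condition (H1) holds exactly, and $Z=0$. One entry contributes at most $\Gamma^2/8$ to the KL divergence between the worlds. Pinsker's inequality gives (H2) with $n=\lfloor0.01/\Gamma^2\rfloor$. Lemma 8 now gives $N_\infty=\Omega(K/\varepsilon^2)$, using four rewards and two policies.

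**The term $Kd/\varepsilon$.** If $d\ge C_0\log(1/\varepsilon)$, use Theorem 2(a). Otherwise this term is $O(K/\varepsilon^2)$.

The remaining terms use the following form of Assouad's lemma.

**Lemma 12.** *Suppose there are $L$ independent uniform signs. Each label either does not depend on them, or has law $\mathrm{Ber}(\sigma(\pm\zeta))$ according to one sign. A learner that recovers at least $90\%$ of the signs with probability $0.9$ has expected cost $N\ge L/\zeta^2$.*

*Proof.* The KL divergence between the two label laws is $\zeta\tanh(\zeta/2)\le\zeta^2/2$. Consider the total variation distance between runs whose sign vectors differ in one coordinate. By the chain rule and the Pinsker and Jensen inequalities, its average over vectors and coordinates is at most $\sqrt{N\zeta^2/(4L)}$. The expected fraction of errors is thus at least

$$\tfrac12\Big(1-\sqrt{N\zeta^2/(4L)}\Big).$$

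By assumption this fraction is at most $0.19$, which proves the claim. ∎

Set $\zeta=C_1\sqrt{\beta\varepsilon}$ for a large absolute constant $C_1$. By (11) and $\beta\ge\varepsilon$, we have $V(\zeta/4)\ge30\varepsilon$. Also, $\zeta\le1$ for small $\varepsilon$.

**The term $d/(\beta\varepsilon)$.** This is the usual single-group construction; compare [10]. Give all groups the same rewards $\pm\zeta$ on $\lfloor d\rfloor$ uniform prompts, and let $\Pi$ contain the corresponding optimal policies. A prompt whose tilt lacks the correct sign loses at least $V(\zeta)\ge30\varepsilon$. An $\varepsilon$-optimal policy therefore recovers at least $90\%$ of the signs, and Lemma 12 applies.

**The path term.** We make a different group the worst one at each of $k$ values of $\chi$. Let

$$k=\min\{\lfloor K/2\rfloor,\lfloor c_2/\sqrt\varepsilon\rfloor\},\qquad s_i=\frac i{10k},$$

where $c_2$ is a small absolute constant. All groups share two prompts $x_A,x_B$, each of mass $1/3$, and $D$ background prompts of total mass $1/3$. With independent uniform signs $\omega_i(x)$, the reward differences are as follows.

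| Group | At $x_A$ | At $x_B$ | At a background prompt $x$ |
|---|---|---|---|
| $i\le k$ | $-s_i$ | $(1+s_i^2)/2$ | $\zeta\,\omega_i(x)$ |
| $i>k$ | $1$ | $1$ | $0$ |

For $i\le k$, consider the mixed reward

$$a^{i,\chi}=\frac{1-\chi}K\sum_ga_g+\chi a_i.$$

Its single-group objective is an upper bound on $J^\chi$, with equality whenever group $i$ is worst off. Let $\tau_A,\tau_B$ be its optimal tilts at $x_A,x_B$. Since $a^{i,\chi}(x_B)\in[1/2,1]$, we have $\tau_B\ge0.24$.

At $\chi=1$, the ratio $\tau_A/\tau_B$ is negative. At $\chi=1/2$, we have $a^{i,\chi}(x_A)\ge0.175$, and concavity of $\tanh$ on $[0,\infty)$ gives $\tau_A/\tau_B\ge0.175>s_i$. By continuity, some $\chi_i\in[1/2,1]$ has $\tau_A=s_i\tau_B$. This value does not depend on the signs. Let $\pi^i$ be the optimal policy for $a^{i,\chi_i}$.

We claim that group $i$ is worst off under $\pi^i$. For $j\le k$, the reward contribution of $x_A$ and $x_B$ is

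$$\frac{\tau_B}{12}\big(1-s_i^2+(s_j-s_i)^2\big).$$

For $j>k$ it is $\tau_B(1+s_i)/6$. On these two prompts, every other group therefore exceeds group $i$ by at least $1/(5000k^2)$.

On the background prompts, the tilts have magnitude at most $\zeta/(2\beta)$. These prompts change the difference between any two groups by at most $\zeta^2/(6\beta)=C_1^2\varepsilon/6$. For small $c_2$, this is below $1/(5000k^2)$, which proves the claim.

It follows that $\pi^i$ maximizes $J^{\chi_i}$. Moreover, the suboptimality of any policy for $J^{\chi_i}$ is at least its suboptimality for the mixed reward.

At a background prompt, the mixed reward has sign $\omega_i(x)$ and magnitude at least $\zeta/4$, because $\chi_i\ge1/2$ and $k/K\le1/2$. Getting a fraction $v$ of these signs wrong thus costs at least $vV(\zeta/4)/3\ge10\varepsilon v$. A learner that succeeds at all the $\chi_i$ recovers at least $90\%$ of the $kD$ signs. By Lemma 12, its expected cost is at least

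$$\frac{kD}{C_1^2\beta\varepsilon}.$$

It remains to check the class sizes. Let $\Pi$ contain the policies $\pi^i$ for all $i\le k$ and all sign patterns. For fixed $i$, each background tilt takes at most $2k+2$ values. Both $\Pi$ and $\mathcal R$ therefore have at most $(2k+2)^{D+1}$ elements, and we may take

$$D=\Big\lfloor\frac d{\log(2k+2)}\Big\rfloor-1.$$

If $D\ge1$, this gives the path term up to a logarithm. Otherwise $d<2\log(2k+2)$. Since $\beta\ge\varepsilon$, the bound $\Omega(K/\varepsilon^2)$ then already gives the path term up to a logarithm. This completes the proof of Theorem 1. ∎
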